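\documentclass[letterpaper]{article}
\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\theory}{\mathit{Th}}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\att}{\mathit{att}}
\newcommand{\adm}{\mathit{adm}}
\newcommand{\com}{\mathit{com}}
\newcommand{\prf}{\mathit{prf}}
\newcommand{\grd}{\mathit{grd}}
\newcommand{\stb}{\mathit{stb}}
\newcommand{\sts}{\mathit{sts}}
\newcommand{\mon}{\mathit{mon}}
\newcommand{\ev}{\mathit{ev}}
\newcommand{\out}{\mathit{out}}
\newcommand{\code}{\mathit{code}}
\newcommand{\nc}{\mathit{nc}}
\newcommand{\viol}{\mathit{viol}}
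\newcommand{\contrary}[1]{\overline{#1}}

\title{On the Power of Deriving Assumptions: Order-Preserving Flattening of Assumption-based Argumentation Requires Exponential Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under stable semantics, rules that derive assumptions in assumption-based argumentation (ABA) act as integrity constraints and are cheap to remove.
We study what they add to finite frameworks beyond stable semantics.
Our main result is an unconditional lower bound: there are bipolar frameworks of size $N$ that have a flat equivalent, but only of size $2^{N^{\Omega(1)}}$.
The flat framework may use arbitrary auxiliary assumptions, provided that projecting them away is an order isomorphism between the complete extensions.
For this notion of translation, we also characterise the size of bipolar and of general frameworks, up to polynomials, by circuit models, and we determine exactly how many derivable assumptions are needed besides denial constraints.
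If extensions need only agree after projection, possibly many-to-one, then two constraints suffice: every framework can be turned in polynomial time into one whose only rules deriving assumptions are one denial and one fact, preserving six semantics at once.
\end{abstract}

\section{Introduction}
Much of the theory of \emph{assumption-based argumentation (ABA)}~\cite{BDKT97} rests on translations.
In the \emph{flat} fragment, where no rule derives an assumption, ABA corresponds to normal \emph{logic programs (LPs)}~\cite{CS17} and to argumentation frameworks with collective attacks~\cite{KRU22}.
These translations keep the complete extensions together with their inclusion order, and so they preserve several semantics at the same time.

Rapberger, Ulbricht and Toni~\cite{RUT24} extended the correspondence with LPs to non-flat ABA under stable semantics, using negation as failure (naf) in the head.
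They observed that a rule deriving an assumption then amounts to a denial integrity constraint.
Such a constraint can in turn be replaced by a self-attacking assumption, so under stable semantics flatness comes at almost no cost.
They also suggested that deriving assumptions expresses something more, namely a hierarchy of dependencies, and they proposed to study constraints in ABA under other semantics.
This leaves a basic question open: \emph{what does the derivation of assumptions add to flat ABA, and how much of it is explained by constraints?}

Two kinds of partial answer are known.
First, a non-flat framework may have no flat equivalent at all, for instance because it has no complete extension~\cite{UPRT24}; the families of extensions that flat formalisms can realise are studied in~\cite{DDLW15,DFW19,BRU23}.
This says nothing about the size of a flat equivalent when there is one.
Second, reasoning is one level harder in non-flat ABA~\cite{DNT02}.
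Lehtonen et al.~\cite[Theorem~3.1]{LRTUW24} show that, unless the polynomial hierarchy collapses, non-flat frameworks have no polynomial-size instantiation in which complete extensions are easy to verify.
That bound is conditional, and it does not apply to \emph{bipolar} ABA~\cite{CST17}, where verification is easy to begin with.

In this work, we show that deriving assumptions adds to flat ABA what negation adds to monotone circuits.
We say that one framework \emph{simulates} another if projecting away its auxiliary assumptions is an order isomorphism between their complete extensions.
All frameworks are finite, and we prove the following.
\begin{itemize}
\item There are bipolar frameworks of size $N$ that have a flat equivalent, although every flat simulation has size $2^{N^{\Omega(1)}}$ (Theorem~\ref{thm:main}).
No complexity assumption is used.
The bound persists if the extensions of the flat framework may be filtered by arbitrary denial constraints.
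It also holds for translations that are one-to-one on admissible, complete and preferred extensions simultaneously.
\item Up to polynomials, the size needed to simulate a framework by a bipolar or by a general one is a circuit measure of its complete extensions (Theorem~\ref{thm:power}).
It follows that general ABA has polynomial bipolar simulations if and only if coNP has polynomial-size unambiguous circuits.
\item The least number of derivable assumptions in a simulation, not counting denials, equals an invariant of the order of the complete extensions (Theorem~\ref{thm:depth}).
This yields a strict infinite hierarchy of dependencies.
\item If only the projections of extensions have to agree, every framework can be transformed in polynomial time into one with just two rules deriving assumptions, a denial and a fact.
One translation does this for admissible, complete, preferred, grounded, stable and set-stable semantics (Theorem~\ref{thm:two}).
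At polynomial size, one derivable assumption is not enough unless the polynomial hierarchy collapses.
\end{itemize}

We take two tools from circuit complexity: Berkowitz's simulation of negation on inputs of fixed weight~\cite{Ber82}, and the exponential gap between monotone and general circuits~\cite{Tar88,CGRSS25}.
Monotone lower bounds have been transferred before to query rewritings~\cite{BKKPZ18} and to three-valued (hazard-free) circuits~\cite{IKLLMS19}, and our lower bound follows this general strategy.
Succinctness results for LPs under two-valued semantics, without auxiliary atoms, are given in~\cite{LR06,SZ14}.

\section{Background}
We fix notation for ABA, for circuits and for translations.
We write $[P]$ for the truth value, $0$ or $1$, of a statement $P$.

\subsection{Assumption-based Argumentation}
\begin{definition}
An \emph{ABA framework (ABAF)} $D=(\mathcal L,\mathcal R,\A,\contrary{\phantom a})$ consists of a finite set $\mathcal L$ of sentences, a finite set $\mathcal R$ of rules $p_0\gets p_1,\dots,p_k$ over $\mathcal L$ with $k\geq0$, a non-empty set $\A\subseteq\mathcal L$ of assumptions, and a contrary $\contrary a\in\mathcal L$ for each $a\in\A$.
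Its \emph{size} $\|D\|$ is $|\mathcal L|$ plus the total length of its rules.
\end{definition}
For $S\subseteq\A$, let $\theory(S)$ be the least superset of $S$ closed under the rules, and let $\cl(S)=\theory(S)\cap\A$.
The set $S$ is \emph{closed} if $\cl(S)=S$.
It \emph{attacks} $a$ if $\contrary a\in\theory(S)$, and it attacks a set if it attacks one of its members.
It is \emph{conflict-free} if it does not attack itself.
It \emph{defends} $a$ if it attacks every closed set that attacks $a$.
We write $\Gamma(S)$ for the set of assumptions that $S$ defends.
The map $\Gamma$ is monotone.

\begin{definition}
A closed conflict-free set $S$ is
\begin{itemize}
\item \emph{admissible} ($\adm$) if $S\subseteq\Gamma(S)$, and \emph{complete} ($\com$) if $S=\Gamma(S)$;
\item \emph{preferred} ($\prf$) if it is a maximal admissible set;
\item \emph{stable} ($\stb$) if it attacks every $a\in\A\setminus S$, and \emph{set-stable} ($\sts$) if it attacks $\cl(\{a\})$ for every $a\in\A\setminus S$.
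\end{itemize}
The \emph{grounded} extension ($\grd$) is the intersection of the complete ones, or $\emptyset$ if there are none~\cite{UPRT24}.
We denote the set of these six semantics by $\Sigma$.
\end{definition}

An assumption is \emph{derivable} if it is the head of a rule, and $D$ is \emph{flat} if there is no such assumption.
A \emph{denial} is a derivable assumption $\bot$ for which $\contrary\bot\gets$ is a rule.
Rules with head $\bot$ are \emph{denial rules}; no closed conflict-free set derives the body of one.
The ABAF is \emph{bipolar} if each rule has the form $b\gets a$ or $\contrary b\gets a$ with $a,b\in\A$.
We identify Dung's \emph{argumentation frameworks (AFs)}~\cite{Dung95} with the ABAFs that have distinct fresh contraries and only rules $\contrary b\gets a$.

An LP is an ABAF whose assumptions are the literals $\mathit{not}\ p$, with contrary $p$~\cite{BDKT97,RUT24}.
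Normal LPs give flat ABAFs, and their partial stable models correspond to the complete extensions~\cite{CS17}.
Our lower bounds for flat ABAFs therefore cover normal LPs as well.

We will often use the following standard observation.
\begin{lemma}\label{lem:join}
In any ABAF, let $\G$ be a possibly empty set of fixpoints of $\Gamma$.
Then $J(\G)=\Gamma^{|\A|}(\bigcup\G)$ is the least fixpoint of $\Gamma$ that includes $\bigcup\G$.
\end{lemma}
\begin{proof}
Each $S\in\G$ satisfies $S=\Gamma(S)\subseteq\Gamma(\bigcup\G)$.
So the iterates increase and stabilise within $|\A|$ steps.
A fixpoint that includes $\bigcup\G$ includes all of them.
\end{proof}

\subsection{Boolean Circuits}
We identify the subsets of a finite non-empty set $X$ with bit vectors.
Circuits use the constants, $\neg$, and binary $\wedge$ and $\vee$; their size is the number of nodes, including inputs.
A circuit without $\neg$ is \emph{monotone}.
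For a monotone function $h$, possibly with several outputs, $\mon(h)$ is the least size of a monotone circuit for $h$.
By De Morgan's laws, each circuit $C(x)$ has a monotone \emph{dual-rail} version $C^+(x,x')$ of linear size with $C^+(x,\neg x)=C(x)$.
A \emph{nondeterministic circuit} for $f$ is a circuit $C(x,t)$ such that $f(x)=1$ iff $C(x,t)=1$ for some $t$.

Tardos~\cite{Tar88} first showed that negation can save an exponential number of gates.
We use the following instance of this gap.
\begin{theorem}[{\cite[Theorem~1]{CGRSS25}}]\label{thm:match}
Let $f_n$ be the function that tells whether a set of edges of $K_{n,n}$ contains a perfect matching.
Then $\mon(f_n)\geq2^{n^{1/3-o(1)}}$.
\end{theorem}
Since matchings can be found in polynomial time, $f_n$ has general circuits of polynomial size.

\subsection{Translations}
\begin{definition}
An ABAF $D'$ \emph{represents} a family $\F\subseteq2^X$ if $S\mapsto S\cap X$ is an order isomorphism from $(\com(D'),\subseteq)$ onto $(\F,\subseteq)$.
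Let $D$ be an ABAF with assumptions $\A$.
\begin{itemize}
\item $D'$ \emph{simulates} $D$ if it represents $\com(D)\subseteq2^\A$.
\item $D'$ is \emph{faithful} to $D$ under $\sigma$ if $S\mapsto S\cap\A$ is a bijection from $\sigma(D')$ onto $\sigma(D)$.
\end{itemize}
\end{definition}
Faithfulness is the usual notion from~\cite{DW11}.
If $\com(D')=\com(D)$, then $D'$ simulates $D$.
In general, the extensions of a simulation may contain any number of auxiliary assumptions.
We require neither modularity nor efficient computability.

\section{The Cost of Flatness}
This section proves the lower bound in three steps.
We first show that bipolar ABAFs can evaluate arbitrary circuits.
We then show that a flat ABAF representing a closure system yields a monotone circuit for its closure operator.
Finally, we apply both facts to perfect matchings.

\subsection{From Circuits to Bipolar ABAFs}
We encode monotone conditions by self-attacking assumptions, as in the defence formulas of Dunne et al.~\cite{DDLW15}.

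\begin{definition}
A \emph{clause system} consists of a finite non-empty set $V$ of \emph{nodes}, a set $K(v)\subseteq2^V$ of \emph{clauses} for each node $v$, and a set of \emph{supports} $q\gets p$ with $p,q\in V$.
A set $S\subseteq V$ \emph{satisfies} $v$ if it meets every clause in $K(v)$.
The associated ABAF has as assumptions the nodes and a \emph{guard} $u_{v,c}$ for each $v\in V$ and $c\in K(v)$, all with distinct fresh contraries.
Its rules are the supports and
\begin{align*}
\contrary{u_{v,c}}\gets u_{v,c}, && \contrary v\gets u_{v,c}, && \contrary{u_{v,c}}\gets y\quad(y\in c).
\end{align*}
\end{definition}
This ABAF is bipolar, and it is an AF if there are no supports.

\begin{lemma}\label{lem:clause}
In the ABAF of a clause system, $S$ is admissible iff $S\subseteq V$, $S$ is closed under the supports, and $S$ satisfies all its members.
It is complete iff it also contains every node that it satisfies.
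It is stable iff it is set-stable iff it is admissible and equal to $V$.
\end{lemma}
\begin{proof}
Guards attack themselves, and a set of nodes attacks no node.
So the closed conflict-free sets are the subsets of $V$ closed under the supports.
Let $S$ be such a set.
It attacks $u_{v,c}$ iff it meets $c$.
A set attacks a node $v$ iff it contains a guard of $v$, and each single guard forms a closed set.
Hence $S$ defends $v$ iff it satisfies $v$.
Moreover, $S$ defends no guard $u$: it would have to attack $\{u\}$, and would then be a closed attacker of $u$ that it does not attack.
Finally, $S$ does not attack $\cl(\{v\})\subseteq V$ for any node $v$.
So $S$ is stable, or set-stable, iff $S=V$ and $S$ attacks all guards.
\end{proof}

We view a monotone circuit with inputs $X$ as a clause system.
An input $x$ has the single clause $\{x\}$.
A gate $y\wedge y'$ has the clauses $\{y\}$ and $\{y'\}$, and a gate $y\vee y'$ has the clause $\{y,y'\}$.
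The constant $1$ has no clause, and $0$ has the empty clause.
Let $\ev(Y)$ be the set of nodes with value $1$ on input $Y\subseteq X$.
By Lemma~\ref{lem:clause}, the complete extensions are those sets $\ev(Y)$ that are closed under the supports.

A support thus states an implication between two monotone functions.
Such implications can express conditions that are not monotone.

\begin{example}
Take inputs $a,b$ and the gates $p=1$, $q=a\vee b$, $p'=a\wedge b$ and $q'=0$.
With the supports $q\gets p$ and $q'\gets p'$, the ABAF represents $\{\{a\},\{b\}\}$, that is, exclusive or.
\end{example}

In general, one support for each cardinality of the input is enough.

\begin{proposition}\label{prop:bipolar}
Let $|X|=n$, and let a circuit $C$ of size $c$ decide membership in $\F\subseteq2^X$.
Then a bipolar ABAF of size $O(n^3+nc)$ represents $\F$.
\end{proposition}
\begin{proof}
The thresholds $\theta_k(Y)=[\,|Y|\geq k\,]$ and $\theta_k^x(Y)=[\,|Y\setminus\{x\}|\geq k\,]$, for $0\leq k\leq n+1$ and $x\in X$, are computed together by a monotone circuit of size $O(n^3)$, by dynamic programming.
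If $|Y|=k$, then $\theta_k^x(Y)=[x\notin Y]$; this is Berkowitz's observation~\cite{Ber82}.
For $0\leq k\leq n$, we add a copy of $C^+$, fresh output gates
\begin{align*}
p_k=\theta_k\vee\theta_k, && q_k=\theta_{k+1}\vee C^+\big(Y,(\theta^x_k)_{x\in X}\big),
\end{align*}
and the support $q_k\gets p_k$.
If $|Y|<k$ then $p_k=0$, and if $|Y|>k$ then $q_k=1$.
If $|Y|=k$, then $p_k=1$ and $q_k=C(Y)$.
So $\ev(Y)$ is closed under all supports iff $Y\in\F$.
The map $\ev$ is monotone and inverts the projection to $X$, which is therefore an order isomorphism.
\end{proof}

\subsection{From Flat ABAFs to Monotone Circuits}
We want the lower bound to hold even if the flat framework is helped by constraints on its extensions, in the style of constrained AFs~\cite{CDM06}.

\begin{definition}
A \emph{filter} is a pair $(\varphi,\psi)$ of monotone Boolean functions on $2^\A$.
A set $S$ \emph{passes} it if $\varphi(S)\leq\psi(S)$.
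It is a \emph{denial filter} if $\psi$ is constantly $0$.
The complete extensions of a flat ABAF \emph{with filters} are its ordinary complete extensions that pass all filters.
Filters do not count towards the size.
\end{definition}
For instance, ``if $S$ derives $p$ and $q$, then $a\in S$'' is a filter, and ``$S$ does not derive both $p$ and $q$'' is a denial filter.

\begin{lemma}\label{lem:gamma}
In a flat ABAF of size $s$, we have $\mon(\Gamma)=O(s^2)$.
\end{lemma}
\begin{proof}
Let $\att(S)$ be the set of assumptions attacked by $S$.
Unrolling $|\mathcal L|$ rounds of forward chaining gives a monotone circuit of size $O(s^2)$ for $\att$.
All sets are closed, so $S$ defends $a$ iff $\A\setminus\att(S)$ does not attack $a$.
Thus $\Gamma(S)=\att^*(\att(S))$, where $\att^*(Y)=\A\setminus\att(\A\setminus Y)$.
A circuit for $\att^*$ is obtained from that for $\att$ by exchanging $\wedge$ with $\vee$ and $0$ with $1$.
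\end{proof}

A \emph{closure system} is a family $\F\subseteq2^X$ that contains $X$ and is closed under intersection.
Its \emph{closure operator} $h$ maps $Y$ to the least member of $\F$ that includes $Y$.
We write $\F^m$ for the product family over $m$ disjoint copies of $X$, and we write its members as tuples.

\begin{proposition}\label{prop:flat}
Let $\F$ be a closure system with closure operator $h$, and let $m\geq1$.
\begin{enumerate}
\item An AF of size $O(\mon(h))$ represents $\F$.
\item Suppose that a flat ABAF of size $s$, with any number of denial filters and fewer than $m$ other filters, represents $\F^m$. Then $\mon(h)=O(s^3)$.
\end{enumerate}
\end{proposition}
\begin{proof}
For (1), view a monotone circuit for $h$ as a clause system, and replace the clause $\{x\}$ of each input by $\{h_x\}$, where $h_x$ is the output node for $x$.
The complete extensions are the sets $\ev(Y)$ with $h(Y)=Y$.

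For (2), given $Y\in\F$ and $1\leq j\leq m$, let $M_j(Y)$ be the complete extension whose projection is
$$(X,\dots,X,Y,h(\emptyset),\dots,h(\emptyset)),$$
with $Y$ in position $j$.
Each $M_j$ is monotone, and $M_j(X)=M_{j+1}(h(\emptyset))$ for $j<m$.
\begin{itemize}
\item \underline{An interval on which the filters are idle:}
Consider the chain $M_1(h(\emptyset))\subseteq M_1(X)\subseteq\dots\subseteq M_m(X)$, which has $m$ steps.
For each filter, $\varphi$ changes its value at most once along it.
For a denial filter, $\varphi$ is $0$ throughout.
So there is a $j$ such that every $\varphi$ agrees on $S_0=M_j(h(\emptyset))$ and $S_1=M_j(X)$.
Let $S$ be a fixpoint of $\Gamma$ with $S_0\subseteq S\subseteq S_1$.
It is conflict-free because $S_1$ is.
If $\varphi(S)=1$, then $\varphi(S_0)=\varphi(S_1)=1$, so $\psi(S)\geq\psi(S_0)=1$.
Hence $S$ is complete and passes all filters, and so $S=M_j(Y')$ for some $Y'\in\F$.
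\item \underline{Computing $h$:}
For $Y\subseteq X$, let $\G_Y=\{S_0\}\cup\{M_j(h(\{x\}))\mid x\in Y\}$.
Lemma~\ref{lem:join} gives
$$S_0\subseteq J(\G_Y)\subseteq M_j(h(Y))\subseteq S_1.$$
By the first item, $J(\G_Y)=M_j(Y')$ for some $Y'\in\F$.
We have $Y\subseteq Y'\subseteq h(Y)$, hence $Y'=h(Y)$.
So $h(Y)$ is the part of $J(\G_Y)$ in the $j$th copy of $X$.
\end{itemize}
Each bit of $\bigcup\G_Y$ is a constant or a disjunction of bits of $Y$.
As $|X|\leq|\A|\leq s$, these bits take $O(s^2)$ gates.
By Lemma~\ref{lem:gamma}, the $|\A|$ applications of $\Gamma$ take $O(s^3)$ further monotone gates.
\end{proof}

\subsection{Separating Bipolar from Flat ABA}
We can now state the main result.
Its first item shows that the obstacle is size alone, since an exact flat equivalent exists.

\begin{theorem}\label{thm:main}
For every $\eta\in(0,1)$ there are $\varepsilon>0$ and bipolar ABAFs $B$ of arbitrarily large size $N$ with the following properties.
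\begin{enumerate}
\item Some AF has exactly the same $\sigma$-extensions as $B$, for all $\sigma\in\Sigma$.
\item Every flat ABAF that simulates $B$ has size at least $2^{N^\varepsilon}$. This holds even if it has any number of denial filters and up to $N^{1-\eta}$ other filters.
\item Every flat ABAF that is faithful to $B$ under all of $\adm$, $\com$ and $\prf$ has size at least $2^{N^\varepsilon}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $E$ be the edge set of $K_{n,n}$, let $X=E\cup\{z\}$, and let
\begin{equation}\label{eq:family}
\F_n=\{Y\subseteq X\mid f_n(Y\cap E)=1\text{ implies }z\in Y\}.
\end{equation}
This is a closure system.
Its operator $h$ adds $z$ to the sets that contain a perfect matching, so $\mon(h)\geq\mon(f_n)$.
Proposition~\ref{prop:bipolar} gives a clause system whose ABAF represents $\F_n$ and has size $b$, with $n\leq b\leq n^{O(1)}$.
Fix a positive integer $r$ with $r/(r+1)>1-\eta$, and let $B$ be the ABAF of $m=b^r$ disjoint copies of this system.
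Then $N=b^{r+1}$ and $m>N^{1-\eta}$.
By Lemma~\ref{lem:clause}, $B$ represents $\F_n^m$.
\begin{itemize}
\item \underline{Item 1:}
We modify each copy.
We delete each support $q_k\gets p_k$ and add the clause $\{q_k\}$ to $K(p_k)$.
We replace $K(z)$ by the clauses $c\cup\{z\}$, where $c$ ranges over the clauses of a monotone CNF for $f_n$.
The result gives an AF.

A set containing $z$ satisfies $z$ in both systems, and for a set containing $p_k$ the new clause has the effect of the deleted support.
By Lemma~\ref{lem:clause}, the admissible sets are unchanged, and hence so are the preferred, stable and set-stable ones.

Consider a complete extension $S$ of the AF within one copy, and let $Y=S\cap X$.
The gates $p_k$ feed no other gate, so $S$ agrees with $\ev(Y)$ outside them.
The condition at $z$ reads ``$z\in Y$ iff $z\in Y$ or $f_n(Y\cap E)=1$'', that is, $Y\in\F_n$.
For such $Y$, $\theta_k=1$ implies $q_k=1$, so the new clause of $p_k$ is redundant and $S=\ev(Y)$.
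Conversely, $\ev(Y)$ meets all these conditions when $Y\in\F_n$.
So the complete and grounded extensions are unchanged too.

\item \underline{Item 2:}
A simulation of $B$ represents $\F_n^m$.
If it has size $s$, then Proposition~\ref{prop:flat} and Theorem~\ref{thm:match} give $s\geq2^{n^{1/3-o(1)}}$.
Since $N\leq n^{O(r)}$, this is at least $2^{N^\varepsilon}$ for some $\varepsilon>0$ and all large $n$.

\item \underline{Item 3:}
By Lemma~\ref{lem:clause}, $\adm(B)$ contains $\emptyset$ and is closed under union.
So $B$ has exactly one preferred extension, and the same holds for a faithful flat ABAF $D'$.
This extension includes all admissible sets of $D'$.
Hence, for $S,T\in\adm(D')$, the set $S\cup T$ is conflict-free and therefore admissible.
If the projection of $S$ is included in that of $T$, then $S\cup T$ and $T$ have the same projection.
Faithfulness under $\adm$ gives $S\cup T=T$, that is, $S\subseteq T$.
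The bijection between the complete extensions is thus an order isomorphism, and item~2 applies.\qedhere
\end{itemize}
\end{proof}

Renaming each assumption $a$ to $\mathit{not}\ \contrary a$ turns $B$ into a bipolar LP in the sense of~\cite{RUT24}.
Its rules have the forms $p\gets\mathit{not}\ q$ and $\mathit{not}\ p\gets\mathit{not}\ q$.
So when LPs are evaluated by their complete extensions, simulating naf in the head by a normal LP requires exponential size, even for rules with two literals.

\section{Denial Integrity Constraints beyond Stable Semantics}
We turn to general ABAFs and to the role of constraints.
We first give a construction that uses a single denial rule, and derive from it the size needed by general ABAFs.
We then count the derivable assumptions that denials cannot replace in a simulation.
Last, we show that this count collapses under projection.

\subsection{From Circuits to General ABAFs}
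A denial rule differs from a denial filter because it also binds the attackers.

\begin{example}
Take assumptions $a,b,c$ with fresh contraries and the rule $\contrary c\gets a,b$.
The set $\{c\}$ is not admissible, and a filter forbidding $\{a,b\}$ does not change this.
Now add a denial $\bot$ with the rule $\bot\gets a,b$.
Every closed attacker of $c$ contains $\bot$, so $\{c\}$ becomes admissible.
\end{example}

We use this effect to make attackers choose a consistent truth assignment.

\begin{lemma}\label{lem:real}
Let $Z\subseteq V$ be finite sets.
Let $\kappa$, $\gamma_z$ for $z\in Z$, and $\delta_v$ for $v\in V$ be monotone Boolean functions on $2^V$.
There is an ABAF in which $S$ is admissible iff $S\subseteq V$ and
\begin{itemize}
\item[(a)] $\kappa(S)=0$;
\item[(b)] $\gamma_z(S)=1$ implies $z\in S$, for all $z\in Z$;
\item[(c)] $v\in S$ implies $\delta_v(S)=1$, for all $v\in V$.
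\end{itemize}
Such a set is complete iff moreover
\begin{itemize}
\item[(d)] $\delta_v(S)=1$ implies $v\in S$, for all $v\in V$.
\end{itemize}
The derivable assumptions are the members of $Z$ and one denial, and each heads exactly one rule.
The ABAF can be built in polynomial time from monotone circuits for $\kappa$ and the $\gamma_z$ and nondeterministic circuits for the $\neg\delta_v$.
\end{lemma}
\begin{proof}
Let $C_v(Y,t)$ be the circuit for $\neg\delta_v$, and let $I$ consist of $V$ and the variables in $t$.
The assumptions are $V$, a denial $\bot$, and the \emph{opponent assumptions} $o$ and $o_i^0,o_i^1$ for $i\in I$.
All have distinct fresh contraries.

We evaluate a monotone circuit $C$ by rules, with a fresh sentence for each gate: one rule for $\wedge$, two for $\vee$, a fact for $1$, and no rule for $0$.
Let $\out(C)$ be the sentence of its output.
The circuits for $\kappa$ and $\gamma_z$ read the assumptions in $V$.
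The circuit $C_v^+$ reads $o_i^1$ for the variable $i$ and $o_i^0$ for its negation.
With a fresh sentence $\viol$, the other rules are
\begin{align*}
&\contrary\bot\gets, && \bot\gets\viol, && \viol\gets\out(\kappa), && \viol\gets o_i^0,o_i^1,\\
&z\gets\out(\gamma_z), && \contrary y\gets y, && \contrary{o_v^0}\gets v, && \contrary v\gets o,\out(C_v^+),
\end{align*}
for all $i\in I$, $z\in Z$, $v\in V$ and opponent assumptions $y$.

A set $T$ without $\bot$ is closed iff it contains no pair $o_i^0,o_i^1$ and $T\cap V$ satisfies (a) and (b).
A conflict-free set contains neither $\bot$ nor an opponent assumption.
A closed set $S\subseteq V$ attacks exactly $\bot$ and the $o_v^0$ with $v\in S$.
So the closed conflict-free sets are the sets $S\subseteq V$ satisfying (a) and (b).
It remains to show that $\Gamma(S)=\{v\in V\mid\delta_v(S)=1\}$ for these sets.
\begin{itemize}
\item \underline{If $\delta_v(S)=0$, then $v$ is not defended:}
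Choose $t$ with $C_v(S,t)=1$.
Let $T$ consist of $S$, $o$, and the assumptions $o_i^j$ such that $i$ has value $j$ in $(S,t)$.
Then $T$ is closed, attacks $v$, and is not attacked by $S$.
\item \underline{If $v$ is not defended, then $\delta_v(S)=0$:}
Let $T$ be a closed attacker of $v$ that $S$ does not attack.
Then $\bot\notin T$, so $T$ contains no pair $o_i^0,o_i^1$.
Give $i$ the value $0$ if $o_i^0\in T$ and $1$ otherwise, and call this assignment $(Y,t)$.
As $T$ derives $\out(C_v^+)$ and $C_v^+$ is monotone, $C_v(Y,t)=1$.
Hence $\delta_v(Y)=0$.
Since $S$ does not attack $T$, we have $S\subseteq Y$, and so $\delta_v(S)=0$.
\item \underline{No assumption $y\notin V$ is defended:}
If $S$ attacks $y$, then $S$ is a closed attacker of $y$ that $S$ does not attack.
Otherwise $y$ is an opponent assumption, and $S\cup\{y\}$ is such an attacker.\qedhere
\end{itemize}
\end{proof}

As a first consequence, even one denial rule can be exponentially costly to remove.

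\begin{corollary}
There are $\varepsilon>0$ and ABAFs of arbitrarily large size $N$ whose only rule with an assumption in the head is a denial rule, and which have flat simulations, but none of size below $2^{N^\varepsilon}$.
The bound holds even if denial filters are allowed.
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:real} with $V=E\cup\{z\}$, $Z=\emptyset$, $\kappa=0$, $\delta_e(S)=[e\in S]$ for $e\in E$, and $\delta_z(S)=[z\in S]\vee f_n(S\cap E)$.
The ABAF has size polynomial in $n$, and its complete extensions form the family~\eqref{eq:family}.
Now use Proposition~\ref{prop:flat} with $m=1$ and Theorem~\ref{thm:match}.
\end{proof}

Next, we characterise what small non-flat ABAFs can represent.
\begin{definition}
A \emph{level-1 definition} of $\F\subseteq2^X$, or \emph{unambiguous circuit}, is a circuit $C(Y,w)$ such that the number of \emph{witnesses} $w$ with $C(Y,w)=1$ is $[Y\in\F]$ for every $Y$.
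A \emph{level-2 definition} is a circuit $C(Y,w,t)$ with the same property, where $w$ is a witness if $C(Y,w,t)=1$ for all $t$.
\end{definition}

\begin{theorem}\label{thm:power}
For $\F\subseteq2^X$, each quantity in the following pairs is bounded by a fixed polynomial in $|X|$ and the other quantity:
\begin{enumerate}
\item the least size of a bipolar ABAF representing $\F$, and of a level-1 definition of $\F$;
\item the least size of an ABAF representing $\F$, and of a level-2 definition of $\F$.
\end{enumerate}
\end{theorem}
\begin{proof}
\underline{From ABAFs to definitions.}
Let $D$ represent $\F$.
For $Y\in\F$, there is exactly one complete $S$ with $S\cap X=Y$, and for $Y\notin\F$ there is none.
If $D$ is bipolar, then $\theory(T)=\bigcup_{b\in T}\theory(\{b\})$.
So $S$ defends $a$ iff it attacks $\cl(\{b\})$ whenever $\{b\}$ attacks $a$.
Completeness is thus decidable in polynomial time, and $S\setminus X$ serves as the witness.

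For general $D$, the witness also lists a set $T_a$ for each assumption $a$.
We require that $T_a=\emptyset$ if $a\in S$.
Otherwise $T_a$ must be the lexicographically least closed attacker of $a$ that $S$ does not attack.
Universal quantification checks that $S$ defends its members and that no smaller choice of $T_a$ exists.
All other checks take polynomial time.

\underline{From definitions to ABAFs.}
Let $w(Y)\in\{0,1\}^r$ be the witness of $Y\in\F$.
It need not grow with $Y$, so we give each cardinality its own block of witness bits.
Let $\hat X=X\cup(\{0,\dots,|X|\}\times\{1,\dots,r\}\times\{0,1\})$ and
$$\hat Y=Y\cup\{(k,i,j)\in\hat X\mid k<|Y|\}\cup\{(|Y|,i,w(Y)_i)\mid1\leq i\leq r\}.$$
If $Y\subsetneq Y'$, then $\hat Y\subseteq\hat Y'$.
So the projection from $\hat\F=\{\hat Y\mid Y\in\F\}$ to $\F$ is an order isomorphism, and it suffices to represent $\hat\F$.
To test membership in $\hat\F$, we read off $Y$, check the shape of the blocks, and test the witness in block $|Y|$.

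At level 1, this test is a circuit of polynomial size, and Proposition~\ref{prop:bipolar} applies.
At level 2, its negation has a nondeterministic circuit of polynomial size.
We apply Lemma~\ref{lem:real} with $Z=\{z_0,\dots,z_{|\hat X|}\}$, $V=\hat X\cup Z$, $\kappa=0$ and $\delta_x(S)=[x\in S]$ for $x\in\hat X$.
Writing $c(S)=|S\cap\hat X|$, we let
\begin{align*}
\gamma_{z_k}(S)=[c(S)\geq k], && \delta_{z_k}(S)=[c(S)>k]\vee[c(S)=k\text{ and }S\cap\hat X\in\hat\F].
\end{align*}
These functions are monotone.
The complete extensions are the sets $\hat Y\cup\{z_0,\dots,z_{|\hat Y|}\}$ with $Y\in\F$, so the ABAF represents $\hat\F$.
\end{proof}

In contrast to Theorem~\ref{thm:main}, the cost of passing from general to bipolar ABAFs is therefore equivalent to an open question in complexity theory.

\begin{corollary}
All ABAFs have bipolar simulations of polynomial size iff every language in $\mathrm{coNP}$ has unambiguous circuits of polynomial size.
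\end{corollary}
\begin{proof}
($\Rightarrow$) The words of length $n$ in a coNP language have a level-2 definition of polynomial size, with an empty witness.
Represent them by an ABAF, simulate it by a bipolar one, and apply Theorem~\ref{thm:power}(1).

($\Leftarrow$) By Theorem~\ref{thm:power}(2), $\com(D)$ has a level-2 definition $C$ of size polynomial in $\|D\|$.
The triples $(C,Y,w)$ with $C(Y,w,t)=1$ for all $t$ form a coNP language.
An unambiguous circuit for it turns $C$ into a level-1 definition, and Theorem~\ref{thm:power}(1) applies.
\end{proof}

\subsection{The Hierarchy of Derivable Assumptions}
We now disregard size and ask which derivations of assumptions can be replaced by denials.
The answer depends only on how least upper bounds fail to exist among the complete extensions.

\begin{definition}
A \emph{gap} of a family $\F$ is a possibly empty set $\G\subseteq\F$ that has an upper bound but no least upper bound in $(\F,\subseteq)$.
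A \emph{ladder} of length $d$ is a sequence $\G_1,\dots,\G_d$ of gaps in which each $\G_{i+1}$ contains an upper bound of $\G_i$.
The \emph{depth} of $\F$ is the greatest length of a ladder, or $0$ if there is no gap.
\end{definition}
Given a ladder, choose upper bounds $P_i$ of $\G_i$, with $P_i\in\G_{i+1}$ for $i<d$.
A gap has no greatest member, so $P_1\subsetneq\dots\subsetneq P_d$.
In particular, the depth is finite.

\begin{example}\label{ex:depth}
For $1\leq i\leq d$, let level $i$ consist of the two sets obtained by adding $a_i$ or $b_i$ to $\{a_1,b_1,\dots,a_{i-1},b_{i-1}\}$.
Let $\F$ consist of all $d$ levels.
The empty subfamily, followed by the levels $1,\dots,d-1$, is a ladder.
No chain in $\F$ has more than $d$ members, so the depth is $d$.
\end{example}

\begin{theorem}\label{thm:depth}
Let $\F\subseteq2^X$.
Among the ABAFs of any size that represent $\F$, the least number of derivable assumptions that are not denials equals the depth of $\F$.
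\end{theorem}
\begin{proof}
Let $d$ be the depth.

\underline{Lower bound.}
Let $D$ represent $\F$.
Take a ladder $\G_1,\dots,\G_d$ in $\com(D)$, with upper bounds $P_i$ as above.
By Lemma~\ref{lem:join}, $J_i=J(\G_i)$ is included in every upper bound of $\G_i$, and so it is conflict-free.
If it were closed, it would be complete and a least upper bound of $\G_i$.
So there is some $z_i\in\cl(J_i)\setminus J_i$, and this assumption is derivable.
As $P_i$ is closed, $z_i\in P_i$.
As $P_i$ is conflict-free, $z_i$ is not a denial.
For $i<j$ we have $P_i\subseteq P_{j-1}\subseteq J_j$, so $z_i\neq z_j$.

\underline{Upper bound.}
The idea is to realise the Dedekind--MacNeille completion of $\F$ and to exclude the elements that it adds.
The \emph{rank} of $P\in\F$ is the greatest length of a ladder whose last gap has $P$ as an upper bound, or $0$ if there is none.
Rank is monotone in $P$.
Let $Z=\{z_1,\dots,z_d\}$ and $V=X\cup\{e_P\mid P\in\F\}\cup Z$, and write $\G(S)=\{P\mid e_P\in S\}$.
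We apply Lemma~\ref{lem:real} to the monotone functions
\begin{align*}
\kappa(S)&=[\G(S)\text{ has no upper bound in }\F],\\
\gamma_{z_i}(S)&=[\G(S)\text{ includes the last gap of a ladder of length }i],\\
\delta_{z_i}(S)&=[\text{some member of }\G(S)\text{ has rank at least }i],\\
\delta_{e_Q}(S)&=[Q\text{ is included in every upper bound of }\G(S)],\\
\delta_x(S)&=[x\text{ belongs to some member of }\G(S)]\qquad(x\in X).
\end{align*}
For $P\in\F$, let $S_P$ consist of $P$, all $e_Q$ with $Q\subseteq P$, and all $z_i$ with $i$ at most the rank of $P$.
This set satisfies (a)--(d), because $P$ is the greatest member of $\G(S_P)$.

Conversely, let $S$ be complete.
By (a), $\G(S)$ has an upper bound.
Suppose it is a gap, and let $r$ be the greatest rank of a member, or $0$ if it is empty.
Then $\G(S)$ ends a ladder of length $r+1$, so $r+1\leq d$.
Condition (b) gives $z_{r+1}\in S$, which contradicts (c).
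Hence $\G(S)$ has a least upper bound $P$, and (c) and (d) give $S=S_P$.
The map $P\mapsto S_P$ is monotone and inverts the projection, so the ABAF represents $\F$.
\end{proof}

Thus $D$ has a simulation that derives only denials iff every bounded set of its complete extensions has a least upper bound.
By Example~\ref{ex:depth} and Proposition~\ref{prop:bipolar}, every positive depth already occurs for bipolar ABAFs.

\subsection{Two Constraints Suffice under Projection}
We finally allow several new extensions to project to the same old one.
The hierarchy then collapses to two constraints: a denial rule, stating that a sentence must not be derived, and a fact $g\gets$, stating that the assumption $g$ must be accepted.
The proof unravels the order of the admissible sets into a forest, in which non-empty bounded sets always have least upper bounds.
We need one observation about set-stable semantics.

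\begin{lemma}\label{lem:sts}
In any ABAF, a set-stable extension $U$ is preferred.
It is complete iff it is stable.
\end{lemma}
\begin{proof}
The set $U$ attacks every closed set that is not included in $U$.
So it has no closed conflict-free proper superset, and it defends every assumption that it does not attack.
Being closed and conflict-free, it defends no assumption that it attacks.
Both claims follow.
\end{proof}

\begin{theorem}\label{thm:two}
From an ABAF $D$ with assumptions $\A$, one can compute in polynomial time an ABAF $D^*$ such that
\begin{enumerate}
\item the only rules of $D^*$ with an assumption in the head are one denial rule and one fact; and
\item $\sigma(D)=\{S\cap\A\mid S\in\sigma(D^*)\}$ for all $\sigma\in\Sigma$.
\end{enumerate}
\end{theorem}
\begin{proof}
We first build an ABAF $D_0$ that works for $\adm$, $\com$, $\prf$ and $\grd$.
We then add attacks for $\stb$ and $\sts$.

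\underline{Step 1: encoding chains.}
Let $n=|\A|$.
In this proof, a \emph{chain} is a sequence $\pi=(S_0\subsetneq\dots\subsetneq S_m)$ of admissible sets of $D$, where $0\leq m\leq n$.
Let $V$ consist of $\A$, two new elements $g$ and $\nc$, and \emph{bits} $b_{i,a}^j$ for $0\leq i\leq n$, $a\in\A$ and $j\in\{0,1\}$.
Put
$$\code(\pi)=S_m\cup\{g\}\cup\{b_{i,a}^{[a\in S_i]}\mid0\leq i\leq m,\ a\in\A\}.$$
The bits $b^0_{i,a}$ and $b^1_{i,a}$ are \emph{opposite}, and a set \emph{clashes} if it contains opposite bits.
We have $\code(\pi')\subseteq\code(\pi)$ iff $\pi'$ is a prefix of $\pi$.
If a set does not clash, then the codes included in it are nested.

Let $Z=\{g\}$, $\gamma_g=1$, and $\kappa(S)=[S\text{ clashes or }\nc\in S]$.
If $S$ clashes, let $\delta_v(S)=1$ for all $v$.
Otherwise let
\begin{align*}
\delta_v(S)&=[v\in\code(\pi)\subseteq S\text{ for some chain }\pi]\qquad(v\neq\nc),\\
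\delta_\nc(S)&=[\code(\pi)\subseteq S\text{ for some chain }\pi\text{ with a member outside }\com(D)].
\end{align*}
These functions are monotone.
A set that does not clash determines at most $n+1$ candidates for $\pi$.
Testing defence is in coNP.
Hence so are testing admissibility and testing whether a set defends some assumption outside itself.
So $\delta_v(S)=1$ is a coNP property of $(D,v,S)$, and nondeterministic circuits for the $\neg\delta_v$ can be built in polynomial time.
Let $D_0$ be the ABAF from Lemma~\ref{lem:real}, with the rule for $g$ written as $g\gets$.

An admissible set of $D_0$ contains $g$, does not clash, omits $\nc$, and is the union of the codes that it includes.
So it is itself a code.
Conversely, each code satisfies (a)--(c).
It satisfies (d) iff $\delta_\nc$ is $0$ on it, that is, iff all members of its chain are complete in $D$.
A code is maximal iff its chain cannot be extended, that is, iff the last member is preferred.
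The projection of a code is the last member of its chain, and each admissible set forms a chain by itself.
This proves item~2 for $D_0$ under $\adm$, $\com$ and $\prf$.
It follows for $\grd$, since projection commutes with intersection.

\underline{Step 2: adding attacks.}
For $U\in\sts(D)$, write $\langle U\rangle$ for the code of the chain $(U)$.
By Lemma~\ref{lem:sts}, this is the only chain that starts with $U$.
For $\sigma\in\{\stb,\sts\}$, membership in $\sigma(D)$ is decided by a circuit $C_\sigma$ that can be built in polynomial time.
We add rules that evaluate the monotone circuit
$$g\ \wedge\ \bigwedge_{a\in\A}\big(b^0_{0,a}\vee(b^1_{0,a}\wedge a)\big)\ \wedge\ C_\sigma^+\big((b^1_{0,a})_a,(b^0_{0,a})_a\big),$$
with output sentence $p_\sigma$.
A closed set without $\bot$ does not clash, so it derives $p_\sigma$ iff it includes $\langle U\rangle$ for some $U\in\sigma(D)$.
We obtain $D^*$ by also adding
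\begin{align*}
\contrary{b^j_{0,a}}\gets b^{1-j}_{0,a}, && \contrary a\gets p_\sts,b^0_{0,a}, && \contrary y\gets p_\sts, && \contrary\nc\gets p_\stb.
\end{align*}
Here $a\in\A$, $j\in\{0,1\}$, and $y$ ranges over the opponent assumptions and the bits $b^j_{i,a}$ with $i\geq1$.
Item~1 holds.
Contraries occur in no rule body, so $D^*$ has the same closed sets as $D_0$.
We compare the two ABAFs on each closed set $S\subseteq V$; no other set is closed and conflict-free in either.
\begin{itemize}
\item \underline{$S$ derives $p_\sts$:}
Then $S\supseteq\langle U\rangle$ for some $U\in\sts(D)$.
In $D^*$, the set $\langle U\rangle$ is conflict-free and attacks every assumption outside itself, except that it attacks $\nc$ only when $U$ is stable.
Since $\bot\in\cl(\{\nc\})$, we have $\nc\notin S$.
So if $S\neq\langle U\rangle$, then $S$ is not conflict-free in $D^*$; it is not a code either, and so it is admissible in neither ABAF.
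The set $\langle U\rangle$ is set-stable in $D^*$, again because $\bot\in\cl(\{\nc\})$, and it is stable iff $U$ is.
By Lemma~\ref{lem:sts}, applied to $D^*$ and to $D$, it is admissible in $D^*$, and it is complete iff $U$ is.
This is also its status in $D_0$.

\item \underline{$S$ does not derive $p_\sts$:}
Then $S$ does not derive $p_\stb$ either, and its only new attacks are on bits opposite to its own.
So it is conflict-free in $D^*$.
It does not attack $\cl(\{o\})=\{o,g\}$, and is therefore neither stable nor set-stable.
The attackers used in the first and third items of the proof of Lemma~\ref{lem:real} consist of $S$ and opponent assumptions, and $S$ still does not attack them.
Hence $S$ defends nothing in $D^*$ that it does not defend in $D_0$.
In particular, if $S$ is admissible in either ABAF, then it is a code.

So let $S=\code(\pi)$, where the first member $S_0$ of $\pi$ is not set-stable.
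Suppose that $S$ defends $v$ in $D_0$; then $v\in S$ or $v=\nc$.
Let $T$ be a closed set that attacks $v$ through a new rule.
If $\bot\in T$, then $S$ attacks $T$.
Otherwise, $T$ contains the bit opposite to $v$, or it includes $\langle U\rangle$ for a set-stable $U\neq S_0$.
In both cases $T$ contains a bit $b^j_{0,a}$ whose opposite is in $S$, so $S$ attacks $T$.
Thus $\Gamma(S)$ is the same in both ABAFs.
\end{itemize}
It follows that $D^*$ and $D_0$ have the same admissible and complete sets, and hence the same preferred and grounded extensions.
Moreover, $\sigma(D^*)=\{\langle U\rangle\mid U\in\sigma(D)\}$ for $\sigma\in\{\stb,\sts\}$.
\end{proof}

The number two is optimal under a standard assumption.

\begin{proposition}
Suppose that for every ABAF $D$ there is an ABAF $D'$ of polynomial size, with at most one derivable assumption, whose complete extensions project onto those of $D$.
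Then $\mathrm{coNP}\subseteq\mathrm{NP}/\mathrm{poly}$, and so the polynomial hierarchy collapses~\cite{Yap83}.
\end{proposition}
\begin{proof}
View the words of length $n$ in a coNP language as a family $L_n$ of sets.
With fresh $a,b,c$, let $\F=\{Y\cup\{a\}\mid Y\in L_n\}\cup\{\{b\},\{c\}\}$.
By Theorem~\ref{thm:power}, an ABAF $D$ of polynomial size represents $\F$.
Take $D'$ as in the hypothesis.
Like $\F$, the family $\com(D')$ is non-empty and has no least member.
So the least fixpoint $J(\emptyset)$ of $\Gamma$ in $D'$ is not closed.
It thus derives the only derivable assumption $z$, and so $z$ lies in every complete extension.

If $S$ is conflict-free and contains $z$, then the assumptions not attacked by $S$ include $z$ and hence form a closed set.
So $S$ defends exactly the assumptions that this set does not attack.
Completeness in $D'$ is therefore decidable in polynomial time.
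Guessing the auxiliary assumptions gives nondeterministic circuits of polynomial size for $L_n$.
\end{proof}

\section{Discussion}
We have examined how far the reading of derived assumptions as constraints, established for stable semantics in~\cite{RUT24}, extends to other semantics.
Under projection it extends to all six semantics considered here, and two constraints suffice, provided that the denial binds attackers as well as extensions.
If the order of the complete extensions has to be kept, denials do not suffice, and the depth measures exactly how many further derivable assumptions are needed.
Even when a flat simulation exists, it can be exponentially larger than the original.
This happens already for bipolar frameworks, so it is not caused by the difficulty of verifying extensions.

The scope of the lower bound deserves emphasis.
It concerns simulations, and translations that are faithful under admissible, complete and preferred semantics together.
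It does not exclude small encodings of a single reasoning task, or translations that only preserve the projected complete extensions.
It also concerns the standard ABA notion of defence, and we make no claim about other readings of support.
Likewise, Theorem~\ref{thm:two} is a many-to-one correspondence, and it does not cover semi-stable or ideal semantics.

Several questions remain.
Our bound has the form $2^{N^\varepsilon}$, and the optimal exponent for bipolar frameworks is open.
Proposition~\ref{prop:flat} characterises the size of flat representations only for closure systems, and a circuit characterisation for all families with flat representations would complete Theorem~\ref{thm:power}.
Finally, Theorem~\ref{thm:two} suggests that dispute derivations for general ABA could be obtained from those for flat ABA by adding one goal for the proponent and one consistency test for both players.

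\end{document}
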